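# Exact Penalty Functions: the Cost of a Sharper Lower Bound to the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalty function $f+\rho\|h,g^+\|$ for an arbitrary, possibly nonmonotonic, norm. Let $\rho^*$ be the least parameter that makes a given Karush-Kuhn-Tucker point stationary; for linear programs this is the least exact penalty parameter. When the norm lies between $a\|\cdot\|_1$ and $b\|\cdot\|_1$, a theorem of Janesch determines $\rho^*$ within the factor $\kappa=b/a$. We determine how far this factor can be improved, counting evaluations of the norm and of a subgradient in the worst case. With $m$ active constraints, every fixed factor above $(1+\kappa)/2$ costs $O(m)$ evaluations. Every fixed factor below it costs $e^{\Omega(m)}$ evaluations, even for linear programs and randomized methods.

The exponential cost is governed by the rank deficiency $k$ of the active gradients. For the factor $1+\varepsilon$, and apart from polynomial factors in $m$, the optimal base of the exponential in $k$ is $(\kappa/\varepsilon)^{1+o(1)}$ as $\varepsilon\to0$, for $\kappa$ bounded away from 1. If the comparison norm is $\|\cdot\|_p$ with $p<\infty$, the base is $(\kappa/\varepsilon)^{p+o(1)}$. We also prove a sharp NP-hardness threshold for explicit norms built from copies of a fixed norm.

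**Mathematics Subject Classification:** 90C30, 90C60, 49M37, 68Q17

**Keywords:** Exact penalty function, penalty parameter, nonmonotonic norm, degeneracy, oracle complexity.

## 1 Introduction

An exact penalty method is useful only when one can tell how large its parameter must be. We examine this question for the problem

$$\begin{aligned}&\text{minimize}&&f(x)\\&\text{subject to}&&h(x)=0,\quad g(x)\le0,\end{aligned}\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^{m_1}$ and $g:\mathbb R^n\to\mathbb R^{m_2}$ of class $C^1$. We use the penalty functions of Han and Mangasarian [7],

$$P(x,\rho)=f(x)+\rho\|h(x),g^+(x)\|.\tag{2}$$

Here $g^+$ is the componentwise positive part and $\|\cdot\|$ is any norm on $\mathbb R^{m_1+m_2}$.

Let $x^*$ be a Karush-Kuhn-Tucker (KKT) point of (1). A parameter $\rho$ is *exact* if $x^*$ is a local minimizer of $P(\cdot,\rho)$. We write $\rho^*$ for the least $\rho\ge0$ for which $x^*$ is a stationary point of $P(\cdot,\rho)$. No parameter below $\rho^*$ is exact. For linear programs, and under the first-order sufficient condition of Howe [8], every parameter above $\rho^*$ is exact. For $r\ge1$, we call $\hat\rho$ an *$r$-estimate* if

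$$\hat\rho\le\rho^*\le r\hat\rho .$$

The known estimates use Lagrange multipliers. Han and Mangasarian [7] proved, under second-order sufficient conditions, that parameters above the dual norm of a multiplier are exact. For a monotonic norm, the penalty term is the distance from $(h,g)$ to a convex cone, and the theory surveyed by Burke [4] identifies $\rho^*$ with the least dual norm $\Lambda$ of a multiplier. For a general norm, $\|u,v^+\|$ need not be convex in $(u,v)$, and this identity can fail. Janesch [9] treated all norms by comparing them with $\|\cdot\|_1$. If $a\|\cdot\|_1\le\|\cdot\|\le b\|\cdot\|_1$, then Theorem 2.2 and the proof of Theorem 3.3 of [9] give

$$\frac ab\,\Lambda\le\rho^*\le\Lambda .$$

This is a $\kappa$-estimate with $\kappa=b/a$, and it is the best published estimate for arbitrary norms that we know.

The complexity of choosing a penalty parameter has been studied for problems with integer variables. Lefebvre and Schmidt [12] compute some exact parameter in polynomial time for mixed-integer linear programs. Alessandroni et al. [1] and Kužel, Koniorczyk and Povh [11] show that finding the best parameter is NP-hard for binary quadratic programs. In those works the constrained problem is itself hard. In our examples it is a linear program whose solution is given.

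We ask what it costs to improve the factor $\kappa$ by any method. Section 2 gives the upper bounds. One convex program attains the factor $(1+\kappa)/2$. By Theorem 2.4, $O((k+1)(\kappa/\varepsilon)^k)$ randomly chosen convex programs attain the factor $1+\varepsilon$, for $0<\varepsilon\le1$, with probability at least $2/3$. Here $k$ is the number of active constraints minus the rank of their gradients.

Section 3 contains the main results, which are unconditional lower bounds on the number of norm evaluations. Theorem 3.2 shows that every factor below $(1+\kappa)/2$ has exponential cost. Theorem 3.3 and Corollary 3.4 show that, for fixed $\kappa>1$ and $\varepsilon\to0$, the base $\kappa/\varepsilon$ is optimal up to a factor $O(\ln(1/\varepsilon))$. They also treat comparison with $\|\cdot\|_p$.

Section 4 considers explicit norms formed from copies of a fixed norm. Theorem 4.2 shows that it is NP-hard to improve on the factor guaranteed by one convex program.

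## 2 Estimates by convex programs

In this section we fix the notation, express $\rho^*$ through a nonconvex minimization problem, and approximate that problem by convex ones.

We assume $\nabla f(x^*)\ne0$, since otherwise $\rho^*=0$. An inactive inequality contributes a zero coordinate to (2) near $x^*$. We delete these constraints and restrict the norm to the remaining $m$ coordinates. Let $G$ be the Jacobian of $(h,g)$ at $x^*$, let $L\subseteq\mathbb R^m$ be its range, and call

$$k=m-\operatorname{rank}G$$

the *degeneracy*. Thus $k=0$ means that the active gradients are linearly independent.

Let $J$ be the set of coordinates that belong to inequalities. The vector $y^\oplus$ is obtained from $y$ by replacing $y_j$ with $\max\{y_j,0\}$ for $j\in J$. The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. We fix a multiplier $\omega$, so that $G^T\omega=-\nabla f(x^*)$ and $\omega_J\ge0$, and put

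$$A=\{y\in L\mid\omega^Ty=1\}=\{Gd\mid\nabla f(x^*)^Td=-1\}.$$

Throughout, $1\le p\le\infty$, $1/p+1/p'=1$, and

$$a\|z\|_p\le\|z\|\le b\|z\|_p\quad\text{for all }z\in\mathbb R^m,\qquad\kappa=b/a,\tag{3}$$

with $a,b>0$. The setting of [9] is $p=1$.

Since $y\mapsto\|y^\oplus\|$ is Lipschitz and positively homogeneous, we have

$$P(x^*+d,\rho)-P(x^*,\rho)=\nabla f(x^*)^Td+\rho\|(Gd)^\oplus\|+o(\|d\|_2).\tag{4}$$

The first two terms on the right form the directional derivative $DP(x^*,\rho;d)$; compare [9, Proposition 2.1]. The point $x^*$ is *stationary* if this derivative is nonnegative for all $d$.

**Proposition 2.1.** *The minimum $\nu=\min_{y\in A}\|y^\oplus\|$ exists and is positive. Moreover:*

(i) *$\rho^*=1/\nu$, and every exact parameter is at least $\rho^*$.*

(ii) *If $f,h,g$ are affine, every $\rho\ge\rho^*$ is exact. If $\nabla f(x^*)^Td>0$ for all $d\ne0$ with $(Gd)^\oplus=0$ (Howe's condition), every $\rho>\rho^*$ is exact.*

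(iii) *The minimum is attained at some $y$ with at most $k$ negative coordinates in $J$.*

**Proof.** The set $\{y^\oplus\mid y\in A\}$ is a nonempty finite union of polyhedra, so it is closed. It does not contain $0$, because $\omega^Ty^\oplus\ge\omega^Ty=1$. Hence the minimum exists and is positive. Stationarity means that $\rho\|y^\oplus\|\ge\omega^Ty$ on $L$, which by homogeneity is equivalent to $\rho\nu\ge1$. This proves (i).

For affine data, the remainder in (4) vanishes. Under Howe's condition and for $\rho>\rho^*$, the derivative $DP(x^*,\rho;d)$ is positive for every $d\ne0$. It therefore has a positive minimum on the unit sphere, and (4) gives (ii).

For (iii), choose a minimizer $y$ for which $S=\{j\in J\mid y_j<0\}$ is smallest. If $|S|>k$, then $L$ contains a vector $v\ne0$ supported in $S$. Since $\omega_S\ge0$, we can choose its sign so that $\omega^Tv\ge0$ and $v$ has a positive coordinate. Let $t>0$ be the largest number with $(y+tv)_S\le0$. Then $(y+tv)^\oplus=y^\oplus$. Thus $(y+tv)/(1+t\omega^Tv)\in A$ is a minimizer with fewer negative coordinates in $J$, a contradiction. $\square$

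For $T\subseteq J$, define the polyhedron

$$C_T=\{z\mid z_J\ge0,\text{ and some }y\in A\text{ has }y_j\le z_j\ (j\in T),\ y_j=z_j\ (j\notin T)\}$$

and the convex function $F_T(z)=\|z\|+b\|z_T\|_p$. Put $\nu_0=\min_{z\in C_J}\|z\|$.

**Proposition 2.2.** *If $y\in A$ and $y_j\ge0$ for all $j\in J\setminus T$, then $y^\oplus\in C_T$. Every $z\in C_T$ satisfies*

$$\nu\le F_T(z)\qquad\text{and}\qquad\nu\le\frac{1+\kappa}2\|z\|.\tag{5}$$

*In particular, $\nu_0\le\nu\le\frac{1+\kappa}2\nu_0$.*

**Proof.** The first statement follows from the definition. Let $z\in C_T$, with corresponding $y\in A$. Then $y^\oplus$ agrees with $z$ outside $T$, and $0\le y_j^\oplus\le z_j$ on $T$. Hence $\|z-y^\oplus\|\le b\|z_T\|_p$, which gives the first inequality. Also $|2y_j^\oplus-z_j|\le|z_j|$ for all $j$. The averaging argument familiar from the theory of unconditional bases then gives

$$\|y^\oplus\|\le\tfrac12\|z\|+\tfrac12\|2y^\oplus-z\|\le\tfrac12\|z\|+\tfrac b2\|z\|_p\le\tfrac{1+\kappa}2\|z\|.\qquad\square$$

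We now specify how cost is measured. An algorithm receives $\nabla f(x^*)$, $G$, $J$ and the constants in (3). It learns about the norm through *queries*: it chooses $z$ and obtains $\|z\|$ together with a subgradient of the norm at $z$. It may be adaptive and randomized. We say that it *computes an $r$-estimate* if it returns one with probability at least $2/3$, for every norm satisfying (3) and every rule for selecting subgradients. Its cost is its largest number of queries. All other computation is free.

**Proposition 2.3.** *Let $C_T\ne\emptyset$, let $F$ be $\|\cdot\|$ or $F_T$, and let $0<\xi\le1$. With $O(m\ln(2\kappa/\xi))$ queries one can find $z\in C_T$ such that $F(z)\le(1+\xi)\min_{C_T}F$. Consequently, for fixed $\kappa$ and fixed $r>(1+\kappa)/2$, an $r$-estimate can be computed with $O(m)$ queries.*

**Proof.** Consider a continuous convex function with values in $[-M,M]$ on a compact convex set of dimension at most $m$. After $t$ queries, the center of gravity method minimizes it with error at most $2M(1-1/e)^{t/m}$ [3, Theorem 2.1].

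Let $\zeta=\min_{C_T}\|z\|_p$, which is positive by (5). Since $a\|z\|_p\le F(z)\le2b\|z\|_p$, the minimum of $F$ is attained in $C_T\cap\{\|z\|_p\le2\kappa\zeta\}$. On this set, $0\le F\le4\kappa^2\min_{C_T}F$. The first assertion follows.

For the second, take $T=J$, $F=\|\cdot\|$ and $\xi$ with $(1+\xi)(1+\kappa)/2\le r$. By Proposition 2.2, the number $2/((1+\kappa)\|z\|)$ is an $r$-estimate. $\square$

To obtain a smaller factor, we choose $T$ at random, in the manner of the random separation method of Cai, Chan and Chan [5].

**Theorem 2.4.** *Let $p<\infty$ and $0<\varepsilon\le1$. A $(1+\varepsilon)$-estimate can be computed by approximately solving at most*

$$\big\lceil2e^2(k+1)(\kappa/\varepsilon)^{pk}\big\rceil\tag{6}$$

*convex programs, each with $O\big(m\ln(4p(k+2)\kappa/\varepsilon)\big)$ queries. The output never exceeds $\rho^*$.*

**Proof.** Put $t=(\varepsilon/\kappa)^p$ and $\xi=\varepsilon/(2p(k+2))$. Perform the number of independent rounds given in (6). In each round, include every $j\in J$ in $T$ independently with probability $tk/(k+2)$. If $C_T\ne\emptyset$, minimize $F_T$ on $C_T$ within the factor $1+\xi$. Return the reciprocal of the smallest value found, or $0$ if there is none. By (5), the output is at most $\rho^*$.

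Let $y$ be given by Proposition 2.1(iii), let $S$ be its set of negative coordinates in $J$, and let $z=y^\oplus$. In a given round, $S\subseteq T$ with probability at least $e^{-2}t^k$. This is clear for $k=0$, and for $k\ge1$ it follows from $(1+2/k)^k\le e^2$. On this event, $z\in C_T$.

Since $z_S=0$, the conditional mean of $\|z_T\|_p^p$ is at most $\frac{tk}{k+2}\|z\|_p^p$. By Markov's inequality, with conditional probability at least $1/(k+1)$ we have $\|z_T\|_p^p\le\frac{t(k+1)}{k+2}\|z\|_p^p$. As $\|z\|_p\le\nu/a$, this implies

$$b\|z_T\|_p\le\varepsilon\Big(1-\frac1{k+2}\Big)^{1/p}\nu\le(\varepsilon-2\xi)\nu .$$

Such a round finds a value at most $(1+\xi)(1+\varepsilon-2\xi)\nu\le(1+\varepsilon)\nu$. The probability that no such round occurs is at most $e^{-2}<1/3$. $\square$

## 3 Lower bounds to the cost of an estimate

In this section we prove the main results. They remain true if the algorithm may also query the dual norm $\|\cdot\|'$, and we prove them in that form. By scaling, we take $a=1$ and $b=\kappa$.

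Let $L\subseteq\mathbb R^m$ be a subspace that contains a vector with all coordinates positive, and label one coordinate by $0$. Let the columns of $G$ be a basis of $L$, and consider

$$\text{minimize }-(Gx)_0\quad\text{subject to}\quad Gx\le0.\tag{7}$$

The point $x^*=0$ solves (7), and its degeneracy is the codimension of $L$. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds, since $Gd<0$ for some $d$. By Proposition 2.1, the least exact parameter is given by

$$1/\rho^*=\min\{\|y^+\|\mid y\in L,\ y_0=1\}.\tag{8}$$

We shall hide a minimizer of (8) by cutting a small cap from the dual unit ball. Small hidden modifications of a convex body are a standard source of oracle lower bounds; see [2]. We build the unmodified ball from conditional means, which are closely related to the zonoid regions of Koshevoy and Mosler [10].

Let $\Sigma=\{1,\dots,q\}^\ell$, where $q\ge2$. Let $\Delta(\sigma,\tau)$ be the fraction of positions in which $\sigma,\tau\in\Sigma$ differ. For $0<\theta<1-1/q$, define

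$$B(q,\theta)=q\,(q-1)^{-\theta}\,\theta^\theta(1-\theta)^{1-\theta}.$$

The number $\ln B(q,\theta)$ is the relative entropy of the Bernoulli law with mean $\theta$ with respect to the one with mean $1-1/q$. Also $\theta^\theta(1-\theta)^{1-\theta}\ge1/2$. Hence

$$B(q,\theta)>1\qquad\text{and}\qquad B(q,\theta)\ge q^{1-\theta}/2.\tag{9}$$

**Proposition 3.1.** *Let $1\le r<R$, $\alpha>0$ and $\frac{R-1}{R+1}\le\theta<1-\frac1q$. Suppose that vectors $z^\sigma,w^\sigma\in\mathbb R^m$, $\sigma\in\Sigma$, satisfy:*

(i) *$\|z^\sigma\|_p\le1$, and $z^\sigma=y^+$ for some $y\in L$ with $y_0=\alpha$;*

(ii) *$\|w^\tau\|_{p'}\le\kappa$ and $(w^\tau)^Tz^\sigma=R-(R-1)\Delta(\sigma,\tau)/\theta$ for all $\sigma,\tau$;*

(iii) *for each $y\in L$ with $y_0=\alpha$, there is $\tau$ with $(w^\tau)^Ty^+>r$.*

*Then computing an $r$-estimate for problem (7) requires at least $B(q,\theta)^\ell/6$ queries.*

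**Proof.** Put $B=B(q,\theta)$ and $\delta=B^{-\ell}$. Call $E\subseteq\Sigma$ *large* if $|E|\ge\delta q^\ell$, and let $z^E$ be the average of $z^\sigma$ over $E$. Define

$$W=\{w\mid\|w\|_{p'}\le\kappa,\ |w^Tz^E|\le1\text{ for all large }E\},\qquad W_\sigma=\{w\in W\mid|w^Tz^\sigma|\le1\}.$$

These sets are compact, convex and symmetric. By (i), they contain the unit ball of $\|\cdot\|_{p'}$. Therefore

$$N(z)=\max_{w\in W}w^Tz\qquad\text{and}\qquad N_\sigma(z)=\max_{w\in W_\sigma}w^Tz$$

are norms satisfying (3), with dual unit balls $W$ and $W_\sigma$.

We first show that $w^\tau\in W$. Let $E$ be large, and let $\bar\Delta$ be the average of $\Delta(\sigma,\tau)$ over $\sigma\in E$. Put $t=\theta/((1-\theta)(q-1))$, which lies in $(0,1)$. Jensen's inequality gives

$$t^{\ell\bar\Delta}\le\frac1{|E|}\sum_{\sigma\in\Sigma}t^{\ell\Delta(\sigma,\tau)}\le B^\ell\Big(\frac{1+(q-1)t}q\Big)^\ell=\Big(\frac B{q(1-\theta)}\Big)^\ell=t^{\ell\theta}.$$

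Thus $\theta\le\bar\Delta\le1$. By (ii) and the lower bound on $\theta$,

$$-1\le R-(R-1)/\theta\le(w^\tau)^Tz^E\le1,$$

so $w^\tau\in W$.

It follows from (iii) and (8) that $\rho^*<\alpha/r$ for the norm $N$. On the other hand, $N_\sigma(z^\sigma)\le1$, so (i) and (8) give $\rho^*\ge\alpha$ for each norm $N_\sigma$. An $r$-estimate is therefore less than $\alpha/r$ for $N$, and at least $\alpha/r$ for every $N_\sigma$.

We next show that these norms are hard to distinguish. If $w\in W$, the set $\{\sigma\mid w^Tz^\sigma>1\}$ is not large, since averaging over it would contradict the definition of $W$. The same holds for $-w$. Hence, for $\sigma$ uniform in $\Sigma$,

$$\Pr(w\notin W_\sigma)<2\delta\quad\text{for every }w\in W.\tag{10}$$

Fix a rule for answering queries about $N$ and its dual $N'$. Attach to each query a vector $w\in W$ as follows. For a query to $N$, let $w$ be the returned subgradient. For a query to $N'$ at $v$, let $w=v/N'(v)$, or $w=0$ if $v=0$.

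If $w\in W_\sigma$, the answer is also valid for $N_\sigma$. Indeed, in the first case $w$ maximizes the queried linear form over $W$, and hence over $W_\sigma$. In the second case $N_\sigma'\ge N'$ everywhere, with equality at $v$, so a subgradient of $N'$ at $v$ is also one of $N'_\sigma$. We choose the rule for $N_\sigma$ to give the same answer in all these cases.

Consider an algorithm with cost $Q$, and fix its random choices. Its run on $N$ produces at most $Q$ attached vectors. By (10), its run on $N_\sigma$ is identical, except for a fraction at most $2\delta Q$ of the $\sigma$. Now average over the random choices and over $\sigma$. An output of at least $\alpha/r$ has probability at most $1/3$ for $N$, and at least $2/3$ for $N_\sigma$. Therefore $2\delta Q\ge1/3$. $\square$

The first application shows that the constant in Proposition 2.3 cannot be lowered in the setting of [9].

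**Theorem 3.2.** *Let $p=1$ and $1\le r<(1+\kappa)/2$. There is $c=c(\kappa,r)>0$ with the following property. For infinitely many $m$, there is a linear program with $m$ constraints, satisfying MFCQ, for which computing an $r$-estimate requires at least $e^{cm}/6$ queries.*

**Proof.** Choose $R$ with $r<R<(1+\kappa)/2$, and put

$$\alpha=\frac R\kappa,\qquad\theta=\max\Big\{\frac{R-1}{\kappa-R},\frac{R-1}{R+1}\Big\}<1,\qquad u=\frac{R-1}{\theta(1-\alpha)}\le\kappa .$$

Fix $q$ with $\theta<1-1/q$, and let $\ell\ge1$. We use the coordinate $0$, the coordinates $(i,j)$ with $1\le i\le\ell$ and $1\le j\le q$, and the *pair coordinates* $(i,\{j,j'\})$ with $j\ne j'$. Thus $m=1+\ell q(q+1)/2$. Let

$$L=\{y\mid y_{i,\{j,j'\}}=y_{ij}+y_{ij'}\text{ for all pair coordinates}\}.$$

This subspace contains a positive vector.

Given $\sigma$, take $y\in L$ with $y_0=\alpha$, with $y_{i\sigma_i}=(1-\alpha)/\ell$, and with $y_{ij}=-(1-\alpha)/\ell$ for $j\ne\sigma_i$. Its pair coordinates are nonpositive. Hence $z^\sigma=y^+$ has $\|z^\sigma\|_1=1$, and condition (i) of Proposition 3.1 holds.

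Let $w^\tau$ equal $\kappa$ at coordinate $0$, zero at each $(i,\tau_i)$, $-u$ at each $(i,j)$ with $j\ne\tau_i$, and $u$ at every pair coordinate. Then $\|w^\tau\|_\infty\le\kappa$ and

$$(w^\tau)^Tz^\sigma=R-u(1-\alpha)\Delta(\sigma,\tau),$$

which is (ii).

Finally, let $y\in L$ with $y_0=\alpha$, and let $\tau_i$ maximize $y_{ij}$ over $j$. If $j\ne\tau_i$ and $y_{ij}>0$, then $y_{i,\{j,\tau_i\}}\ge y_{ij}$. Each negative term of $(w^\tau)^Ty^+$ is thus offset by a distinct pair coordinate. Hence $(w^\tau)^Ty^+\ge R>r$, which is (iii).

Proposition 3.1 gives the bound $B(q,\theta)^\ell/6$. Since $B(q,\theta)>1$ and $m\le\ell q^2$, we can take $c=q^{-2}\ln B(q,\theta)$. $\square$

In this construction each position of $\sigma$ adds $q(q-1)/2$ to the degeneracy. To match Theorem 2.4, we need a construction in which it adds only one.

**Theorem 3.3.** *Let $1\le p\le\infty$ and $1<r<\kappa$, and put*

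$$H=\frac{(\sqrt\kappa-\sqrt r)^2}{r-1}.$$

*Suppose that an integer $q\ge2$ and a number $\theta$ satisfy*

$$\frac{r-1}{r+1}<\theta<1-\frac1q,\qquad(q-1)^{1/p}<\theta H.\tag{11}$$

*For every $k\ge1$, there is a linear program with $kq+1$ constraints and degeneracy $k$, satisfying MFCQ and Howe's condition, for which computing an $r$-estimate requires at least*

$$\frac16\Big(\frac{q^{1-\theta}}2\Big)^k$$

*queries.*

**Proof.** Choose $R\in(r,\kappa)$ so close to $r$ that (11) remains true when $r$ is replaced by $R$, including in $H$. Put $\ell=k$ and

$$\alpha=\sqrt{R/\kappa},\qquad s=\frac{1-\alpha}{(k(q-1))^{1/p}},\qquad u=\frac{R-1}{\theta ks}.$$

Choose $\eta>0$ such that $\eta\alpha\le(q-1)s$ and $uk\eta\alpha/q<R-r$. We use the coordinate $0$ and the coordinates $(i,j)$ with $1\le i\le k$ and $1\le j\le q$. Let

$$L=\Big\{y\ \Big|\ \sum_{j=1}^qy_{ij}=\eta y_0\text{ for }i=1,\dots,k\Big\}.$$

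This subspace has codimension $k$ and contains a positive vector. If $y\in L$, $y\le0$ and $y_0=0$, then $y=0$. Therefore problem (7) satisfies Howe's condition.

Let $z^\sigma$ equal $\alpha$ at coordinate $0$, zero at each $(i,\sigma_i)$, and $s$ elsewhere. Then $\|z^\sigma\|_p\le\alpha+(1-\alpha)=1$. Replacing each zero by $\eta\alpha-(q-1)s\le0$ produces a vector of $L$ whose positive part is $z^\sigma$. This is condition (i) of Proposition 3.1.

Let $w^\tau$ equal $R/\alpha=\kappa\alpha$ at coordinate $0$, $-u$ at each $(i,\tau_i)$, and zero elsewhere. Then

$$(w^\tau)^Tz^\sigma=R-usk\,\Delta(\sigma,\tau)=R-(R-1)\Delta(\sigma,\tau)/\theta .$$

By the choice of $R$,

$$uk^{1/p'}=\frac{(R-1)(q-1)^{1/p}}{\theta(1-\alpha)}\le\frac{(\sqrt\kappa-\sqrt R)^2}{1-\alpha}=\kappa(1-\alpha).$$

Thus $\|w^\tau\|_{p'}\le\kappa\alpha+uk^{1/p'}\le\kappa$, and (ii) holds.

Given $y\in L$ with $y_0=\alpha$, let $\tau_i$ minimize $y_{ij}$ over $j$. Then $y_{i\tau_i}\le\eta\alpha/q$, so

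$$(w^\tau)^Ty^+\ge R-uk\eta\alpha/q>r.$$

This is (iii). The result follows from Proposition 3.1 and (9). $\square$

To compare the bounds, let $\beta_p(\kappa,\varepsilon)$ be the infimum of the numbers $\beta\ge1$ such that a $(1+\varepsilon)$-estimate can be computed, for all problems, at cost $\beta^k$ times a polynomial in $m$. The polynomial may depend on $p,\kappa,\varepsilon$ and $\beta$.

**Corollary 3.4.** *Let $0<\varepsilon<\min\{1,\kappa-1\}$ and $H=(\sqrt\kappa-\sqrt{1+\varepsilon})^2/\varepsilon$.*

(i) *If $p<\infty$ and $2<\ln H\le2/\varepsilon$, then*

$$\frac12\Big(\frac H{e\ln H}\Big)^p\le\beta_p(\kappa,\varepsilon)\le\Big(\frac\kappa\varepsilon\Big)^p.$$

(ii) *For fixed $p<\infty$ and $\kappa_0>1$, we have $\beta_p(\kappa,\varepsilon)=(\kappa/\varepsilon)^{p+o(1)}$ as $\varepsilon\to0$, uniformly in $\kappa\ge\kappa_0$.*

(iii) *If $H>1$, then $\beta_\infty(\kappa,\varepsilon)=\infty$.*

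**Proof.** Let $p<\infty$. Since $k\le m$, Theorem 2.4 gives $\beta_p\le(\kappa/\varepsilon)^p$. When $\ln H>2$, put

$$\theta=\max\{\varepsilon/2,\,1/\ln H\}<1/2,\qquad q=\lceil(\theta H)^p\rceil\ge2.$$

Then (11) holds with $r=1+\varepsilon$. Letting $k\to\infty$ in Theorem 3.3, we obtain

$$\beta_p(\kappa,\varepsilon)\ge\tfrac12q^{1-\theta}\ge\tfrac12(H/\ln H)^{p(1-\theta)}.\tag{12}$$

In case (i), $\theta=1/\ln H$ and $(H/\ln H)^\theta\le e$, which gives the lower bound.

In case (ii), for small $\varepsilon$ the ratio $H/(\kappa/\varepsilon)=(1-\sqrt{(1+\varepsilon)/\kappa})^2$ lies between two positive constants that depend only on $\kappa_0$. Hence $\theta\to0$ uniformly, and (12) proves the claim.

For (iii), choose $\theta<1$ larger than both $1/H$ and $\varepsilon/(2+\varepsilon)$. With $p=\infty$, condition (11) then holds for all large $q$, and $q^{1-\theta}/2$ is unbounded. $\square$

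For fixed $\kappa>1$, part (i) applies to all small $\varepsilon$. Its two bounds then differ by a factor $O(\ln^p(1/\varepsilon))$, which we have not been able to remove.

## 4 Explicit norms

The norms of Section 3 are accessible only through queries. In this section the norm is simple and known in advance, and the difficulty lies in the linear program.

Fix a norm $\psi$ on $\mathbb R^{m_0}$ and a number $1\le p<\infty$. We consider problems with inequality constraints only, grouped in blocks of length $m_0$, and use the norm

$$\|z\|=\Big(\sum_i\psi(z^i)^p\Big)^{1/p},\tag{13}$$

where the $z^i$ are the blocks of $z$. Define

$$\gamma(\psi)=\sup\{\psi(u)/\psi(v)\mid0\le u\le v,\ v\ne0\}.$$

Thus $\gamma(\psi)=1$ exactly when $\psi$ is nondecreasing on the nonnegative orthant. We need the following theorem of Guruswami and Raghavendra.

**Proposition 4.1** ([6]). *Fix $\delta\in(0,1/2)$. Given $\ell$ linear equations with integer coefficients, it is NP-hard to distinguish the following cases:*

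(Y) *some integer vector satisfies at least $(1-\delta)\ell$ equations;*

(N) *no real vector satisfies more than $\delta\ell$ equations.*

**Theorem 4.2.** *Let the norm be given by (13), and put $\gamma=\gamma(\psi)$. Then:*

(i) *The number $1/(\gamma\nu_0)$, obtained from one convex program, is a $\gamma$-estimate.*

(ii) *For every fixed $r$ with $1\le r<\gamma$, it is NP-hard to find an $r$-estimate, even for rational linear programs that satisfy MFCQ and have the origin as the given solution.*

**Proof.** If $z\in C_J$ corresponds to $y\in A$, then $0\le y^+\le z$, so $\|y^+\|\le\gamma\|z\|$. Hence $\nu_0\le\nu\le\gamma\nu_0$, which proves (i).

For (ii), note that $\psi$ attains its maximum on a box $[0,v]$ at a vertex. By continuity, there is a rational $v$ with all coordinates positive, and a vector $u\ne0$ obtained by setting some coordinates of $v$ to zero, such that $\psi(u)>r\psi(v)$. Fix an integer $K\ge\psi(u)/\psi(v)$ and $\delta\in(0,1/2)$ with

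$$(1-\delta)\psi(u)^p>r^p\big(\psi(v)^p+\delta\psi(u)^p\big).\tag{14}$$

Let $c_i^Tx=d_i$, $i=1,\dots,\ell$, be a system as in Proposition 4.1. By Cramer's rule, one can compute an integer $M$ of polynomial bit length with the following property. Every inconsistent subsystem has integer weights $\lambda_i$ with

$$\sum\lambda_ic_i=0,\qquad\sum\lambda_id_i\ne0,\qquad\sum|\lambda_i|\le M.$$

At every $x$, some equation of such a subsystem therefore has residual at least $1/M$ in absolute value. Put $\varphi_i(t,x)=2M(c_i^Tx-d_it)$. For each $x$, the equations with $|\varphi_i(1,x)|<2$ form a consistent subsystem. In case (N), there are at most $\delta\ell$ of them.

Consider the linear program that minimizes $-t$ over $(t,x,s)$, subject to the following three blocks of constraints for each $i$:

$$tv-s_i(v-u)\le0,\qquad K\big(\varphi_i(t,x)-s_i\big)v\le0,\qquad K\big(-\varphi_i(t,x)-s_i\big)v\le0.$$

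Since $u\ne0$, the first block forces $t\le0$, so the origin is a solution. All constraints are strict when $t=-1$, $x=0$ and the $s_i$ are large, so MFCQ holds. The number $\nu$ is the least norm of the constraint violation on the hyperplane $t=1$. On this hyperplane, the positive part of the first block is $v$ if $s_i=0$, and $u$ if $s_i\ge1$.

In case (Y), take $x$ satisfying at least $(1-\delta)\ell$ equations. Put $s_i=0$ for these equations and $s_i=\max\{1,|\varphi_i(1,x)|\}$ for the others. The second and third blocks are never violated. Hence

$$\nu^p\le\ell\big(\psi(v)^p+\delta\psi(u)^p\big).$$

In case (N), take any $(x,s)$ and any $i$ with $|\varphi_i(1,x)|\ge2$. If $s_i\ge1$, the first block contributes $\psi(u)^p$ to the sum in (13). If $s_i<1$, one of the other two blocks contributes at least $K^p\psi(v)^p\ge\psi(u)^p$. Hence

$$\nu^p\ge(1-\delta)\ell\,\psi(u)^p.$$

By (14), these two bounds on $\nu=1/\rho^*$ differ by a constant factor greater than $r$. An $r$-estimate therefore distinguishes (Y) from (N). $\square$

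**Example 4.3.** Let $\kappa>1$ be rational, let $p=1$, and let

$$\psi(s,t)=\max\{|s|+|t|,\ \kappa|s-t|\}.$$

The norm (13) satisfies (3) with $a=1$ and $b=\kappa$. The vectors $v=(\kappa+1,\kappa-1)$ and $u=(\kappa+1,0)$ give $\gamma(\psi)\ge(1+\kappa)/2$. Every fixed factor below $(1+\kappa)/2$ is therefore NP-hard. Here $\nu_0$ is the value of a linear program, so for rational data Proposition 2.2 gives the factor $(1+\kappa)/2$ in polynomial time.

**Example 4.4.** Let $p=2$ and $\psi(s,t)^2=s^2-2cst+t^2$, with $0<c<1$. Then $\psi(s,t)^2\ge(1-c^2)s^2$, with equality when $t=cs$, and the same holds with $s$ and $t$ exchanged. Hence $\gamma(\psi)=(1-c^2)^{-1/2}$. Every smaller fixed factor is NP-hard, although the norm is defined by a positive definite matrix with identical $2\times2$ diagonal blocks.

All the lower bounds above use both a nonmonotonic norm and linearly dependent active gradients. Both features are necessary: for a monotonic norm $\nu=\nu_0$, and for $k=0$ Proposition 2.1(iii) gives $\nu=\min_{z\in C_\emptyset}\|z\|$. In either case, one convex program determines $\rho^*$. Theorem 3.3 shows that MFCQ and Howe's condition, even taken together, cannot replace linear independence in making $\rho^*$ cheap to estimate.
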